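# Asymptotically Optimal Batching for Saturated LLM Inference under Concave Prefill–Decode Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A GPU serving a large language model (LLM) can prefill new requests in separate iterations (exclusive batching, EB) or alongside ongoing decodes (mixed batching, MB). Zhang et al. (2026) compare one policy of each kind. We optimize over all non-clairvoyant schedulers that prefill in queue order, allowing arbitrary chunking, mixing and pausing. Our setting is a saturated GPU with $N$ slots, concave interference, mixed launches no cheaper than pure ones, and no eviction or token budget. Output lengths are independent and of scale $\mu$, and their rescaled densities have bounded variation and bounded second moment. Prompts are bounded. Subject to this, prompts and output laws may change arbitrarily from request to request.

For large $N$ and $\mu$, we show that the least scheduling overhead is asymptotically the value of a lot-sizing problem, and that an online rule knowing none of the output laws attains it. The proof rests on a rigidity property: a scheduler that wastes little cannot change the local rate at which requests finish. For i.i.d. workloads a single refill threshold suffices. Over a wide range of hardware the refill should be *mixed*, which gives a policy that is neither EB nor MB. On an explicit family with geometric outputs at the published EB–MB crossover, both EB and MB have overhead $\Omega(\sqrt\mu)$ per request, while the optimum is $\Theta(\mu^{1/4})$.

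## 1 Introduction

An LLM request is served in two phases. *Prefill* reads the prompt, and *decode* then emits one token per iteration. A GPU holds a limited number of requests, so each completion frees a slot that a prefill must refill.

Two ways of refilling are in common use. MB adds the new prompt to the next decode iteration. EB($k$) waits for $k$ free slots and fills them in an iteration of their own. Zhang et al. (2026) measured substantial interference between the phases in mixed batches. They optimized $k$, derived a condition under which EB($k$) beats MB, and built a controller, EB⁺, that uses this condition to follow a changing workload.

The question behind their comparison is what the best scheduler is. A scheduler may split prompts, delay mixed refills, or let only some requests decode in a mixed iteration. Its choices also feed back into the workload it sees, because admissions determine later completions. Refills are cheaper when completions are bunched, so a scheduler that knows the future output laws might profit from shaping them.

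We answer the question for a saturated GPU with many slots and long outputs, under the assumptions of Section 3.1. The contributions are as follows.

- **The optimum over all schedulers.** For every sequence of prompts and output laws in our class, the least overhead equals a lot-sizing value. The error is an arbitrarily small fraction of the natural overhead scale, plus a term worth $O(1/N+1/\mu)$ of the running time (Theorem 3.3).
- **An online rule that attains it.** The rule sees only upcoming prompt lengths and recent completion times. It matches schedulers that know every output law in advance, without any assumption of stationarity or slow drift.
- **A third regime.** For i.i.d. workloads, the optimum is a one-dimensional minimization in which the output law enters only through its mean (Theorem 3.4). Between MB and EB lies a range in which *threshold-based mixed batching* is optimal (Corollary 3.5).
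- **An unbounded gap.** For geometric outputs and equal prompts we give explicit bounds at every $N$. They show that both modes available to EB⁺ can exceed the optimal overhead by a factor of order $\mu^{1/4}$ (Section 4).

## 2 Related Work

**Exclusive and Mixed Batching.** Iteration-level scheduling is due to Yu et al. (2022), and Agrawal et al. (2024) developed chunked mixed batching. Pang et al. (2025) give a Lagrangian heuristic for timing exclusive prefills. The closest work is Zhang et al. (2026), from which we take the slot model and the cost model. Their analysis is a stationary fluid calculation for two given policy families. Serving engines already offer options that delay admissions, so the mechanism of a delayed mixed refill is not new. Our contribution is to prove when it is optimal.

**Optimality Results for LLM Serving.** Li, Dai and Peng (2025) prove throughput optimality of work-conserving rules when iteration time depends on the total token count. Ao et al. (2025) and Li, Wang and Si (2026) study fluid optimality under memory constraints. Lin et al. (2026) obtain optimal control in a many-GPU limit, with exponential service times and a fixed chunk size. We study a different trade-off, between idle slots and a concave refill cost.

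**Lot Sizing and Dynamic Batching.** Our formulas are of the kind introduced by Harris (1913) and Wagner and Whitin (1958). Assaf and Shanthikumar (1987) study control limits for the related problem of group repair. For *exogenous* arrivals, Bhimaraju, Etesami and Varshney (2023) solve offline batching by a shortest path and give a 3-competitive online rule, extending Dooly, Goldman and Scott (2001). We use their shortest-path formulation, and their balancing rule serves as our safeguard. Here the arrivals are completions that the scheduler itself influences. To control that influence we build a potential from the workload vectors of Kiefer and Wolfowitz (1955) and the classical fact that sorting minimizes convex matching costs.

## 3 Scheduling Model

### 3.1 Problem Formulation

**System Model.** There are $N$ slots and $n$ queued requests, and we let $n\to\infty$. Request $j$ has a prompt of $L_j\in\{1,\dots,\bar L\}$ tokens and a random output length $O_j\ge1$. It holds a slot from its first prompt token to its last output token. For a set $G$ of requests, write $L(G)=\sum_{j\in G}L_j$.

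An iteration processes the next $P$ prompt tokens in queue order. It also decodes one token for each of $D$ freely chosen, fully prefilled, unfinished requests. We require $P+D\ge1$. A *scheduler* makes these choices, possibly at random. It may know all prompts and all output laws, but it learns $O_j$ only when request $j$ finishes.

**Timing Model.** An iteration takes time

$$
\beta_pP+\beta_dD+\begin{cases}\alpha_d,&P=0,\\ \alpha_p,&D=0,\\ \alpha_{\rm MB}+J(P,D),&P,D>0.\end{cases}
$$

**Assumption 3.1 (Hardware).** We have $\alpha_p,\alpha_d>0$ and $\alpha_{\rm MB}\ge\max\{\alpha_p,\alpha_d\}$. The interference $J:[0,\infty)^2\to[0,\infty)$ vanishes on the axes and is concave, hence nondecreasing, in each argument.

The condition on $J$ holds whenever the per-token cost is concave in the decode ratio $D/(P+D)$, as Zhang et al. report for most GPUs. Their quadratic fit gives $J=\Gamma PD/(P+D)$. Put $c=\alpha_p/\alpha_d$.

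**Assumption 3.2 (Workload).** We have $O_j=\lceil\mu X_j\rceil$ with independent $X_j>0$. For some $b\ge1$, each $X_j$ satisfies $\mathbb EX_j^2\le b$ and has a density $f_j$ of total variation at most $b$ on $\mathbb R$.

This covers exponential, linear-hazard, uniform and lognormal laws, as well as gamma laws of shape at least one. No relation between $f_j$ and $f_{j+1}$ is assumed.

**Throughput Optimization Problem.** We minimize the expected time $\mathcal T$ needed to serve all requests. Define the *overhead* $\mathcal H$ by

$$
\mathcal T=\sum_j\Big[\beta_pL_j+\Big(\beta_d+\frac{\alpha_d}N\Big)O_j\Big]+\frac{\alpha_d}N\,\mathcal H. \tag{1}
$$

Only $\mathcal H$ depends on the scheduler. Its unit is the cost of leaving one slot idle for one decode iteration. An iteration contributes to $\mathcal H$ as follows:

- $N-D$ if it only decodes;
- $Nc$ if it only prefills;
- $N-D+\frac N{\alpha_d}\big(\alpha_{\rm MB}-\alpha_d+J(P,D)\big)$ if it is mixed.

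Define the *refill cost* by $\varphi(0)=0$ and

$$
\varphi(P)=\frac N{\alpha_d}\min\{\alpha_p,\ \alpha_{\rm MB}-\alpha_d+J(P,N)\},\qquad P>0. \tag{2}
$$

Its two branches correspond to the exclusive and mixed *modes*. For prompts of length $\ell$, let

$$
v(\ell)=\inf_{k>0}\Big[\frac{\mu k}{2N}+\frac{\varphi(k\ell)}k\Big]\ \le\ \sqrt{2c\mu}. \tag{3}
$$

Let $k^*(\ell)$ be a minimizer, with $k^*=0$ if the infimum is reached only as $k\to0$. The natural scale of the overhead per request is $\nu=v(\bar L)$.

### 3.2 Online Adaptive Algorithm

Call an iteration with $D\ge1$ a *step*, and number the steps $1,2,\dots$. Request $j$ is *released* when a slot becomes available for it. This happens at the end of step $E_j$, the step of the $(j-N)$-th completion. We set $E_j=0$ for $0\le j\le N$.

A *group scheduler* marks consecutive groups of released requests as *due*. Its next iteration prefills all due requests, either exclusively or mixed with every decodable request. If no request is decodable, that iteration is necessarily exclusive. If nothing is due, the scheduler decodes every decodable request. The *wait* of a request is the number of steps from its release to its marking.

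EB($k$) and MB($k$) use groups of $k$ requests, and mark each group when its last member is released. They use the exclusive and the mixed mode, respectively. Ordinary MB is MB(1).

Divide the queue into *blocks* $B_i=\{im+1,\dots,(i+1)m\}$. The observed spacing of releases before block $i$ is

$$
s_0=0,\qquad s_i=(E_{im}-E_{(i-1)m})/m .
$$

The *lot-sizing value* of a block at spacing $s$ is

$$
V_B(s)=\min\sum_G\Big[\tfrac s2|G|^2+\varphi(L(G))\Big], \tag{4}
$$

where the minimum is over partitions of $B$ into intervals $G$. It is a shortest-path problem with $O(m^2)$ edges. Let $\bar V(s)\ge V_B(s)$ be the value when all $m$ prompts have length $\bar L$.

**Algorithm LS($m$).** This group scheduler always uses the cheaper mode in (2), and treats each block $B_i$ as follows.

1. Once $s_i$ is known, compute an optimal partition for $V_{B_i}(s_i)$. Call it the *plan*.
2. Mark each planned group when its last member is released.
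3. If the accumulated wait of the block exceeds $2\bar V(s_i)$, abandon the plan. From then on, mark the set $G$ of its released, unmarked requests whenever their total wait is at least $\varphi(L(G))$. Mark any remainder when the block's last request is released.

Let $s_i^0$ be the spacings under EB(1), which keeps every slot decoding. The benchmark is

$$
\mathcal V=\mathbb E\sum_iV_{B_i}(s_i^0).
$$

**Theorem 3.3 (Optimal Overhead).** *For all $b\ge1$ and $\varepsilon>0$ there are $\delta>0$ and $K$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold, $N\ge K$ and $\mu\ge K(1+c)$. Put*

$$
m=\lceil\delta N\rceil,\qquad \Delta=\varepsilon\nu+K(1+\mu/N).
$$

*Then, for all sufficiently large multiples $n$ of $m$:*

*(a) every scheduler has $\mathbb E\mathcal H\ge\mathcal V-n\Delta$;*

*(b) LS($m$) has $\mathbb E\mathcal H\le\mathcal V+n\Delta$.*

(Proof in Appendix B.)

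The constants do not depend on the hardware or the prompts. Suppose that $\bar L/\min_jL_j$ stays bounded and $\nu/(1+\mu/N)\to\infty$. Then $\mathcal V$ is of order $n\nu$ (Appendix B.5), so LS is within a factor $1+O(\varepsilon)$ of the optimal *overhead*.

The main point is that one set of spacings serves for all schedulers. Suppose a scheduler releases a block at a different rate from EB(1). Then many pairs of requests finish in opposite orders in the two schedules. We construct a potential that every such reversal decreases, and that only wasted slot time can increase.

### 3.3 Optimal Switching Threshold

**Theorem 3.4 (Stationary Outputs).** *The constants in Theorem 3.3 can be chosen so that the following also holds when the $X_j$ have a common density of mean one.*

*(a) Suppose the prompts are i.i.d., independent of the outputs, with mean $\mu_L\ge\bar L/b$. Then every scheduler has $\mathbb E\mathcal H\ge n(v(\mu_L)-\Delta)$. Let $k=\lfloor k^*(\mu_L)\rfloor+1$, and choose EB($k$) or MB($k$) according to the cheaper mode at $P=k\mu_L$. This scheduler has $\mathbb E\mathcal H\le n(v(\mu_L)+\Delta)$.*

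*(b) Suppose instead that the prompts are fixed and that the scheduler may choose, after each prompt, which queued prompt to process next. Then the least expected overhead is within $n\Delta$ of $\sum_jv(L_j)$.*

(Proof in Appendix C.)

The shape of the hazard rate therefore plays no role at leading order. Moreover, by (1), $\beta_d$ has no effect on the best exclusive threshold. The $\beta_d$ term in the increasing-hazard correction of Zhang et al. comes from their stated simplification that ages restart in each phase.

### 3.4 Mode Selection

**Corollary 3.5 (Three Regimes).** *In Theorem 3.4(a), let $\alpha_p=\alpha_d=\alpha_{\rm MB}=\alpha$ and $J=\Gamma PD/(P+D)$. Put $g=N\Gamma/\alpha$ and $\chi=\sqrt{2\mu}/\mu_L$, and assume $\chi<4$. Then $v(\mu_L)$, and a scheduler attaining it up to $\Delta$, are as follows.*

| Interference | Scheduler | $k^*/N$ | $v(\mu_L)/\sqrt{2\mu}$ |
|---|---|---|---|
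| $g\le\chi^2/4$ | MB | $0$ | $g/\chi$ |
| $\chi^2/4<g<(1+\chi/4)^2$ | MB($k$) | $\sqrt{2g/\mu}-1/\mu_L$ | $\sqrt g-\chi/4$ |
| $g\ge(1+\chi/4)^2$ | EB($k$) | $\sqrt{2/\mu}$ | $1$ |

(Proof in Appendix C.4.)

For this hardware, and ignoring rounding, the crossover of Zhang et al. is $g=\zeta(1+\mu/\mu_L)$. Here $e^\zeta-1-\zeta=1/\mu$, so $\zeta\sim\sqrt{2/\mu}$. That condition compares two particular policies. When $\mu_L$ is of order $\mu$, mixing remains the better mode until $g\approx1$, an interference level larger by a factor of order $\sqrt\mu$.

## 4 Evaluation

Our evaluation is analytical. The constants in Theorem 3.3 are large, so we give explicit bounds for the geometric model.

**Proposition 4.1 (Finite Systems).** *Let Assumption 3.1 hold. Let the outputs be i.i.d. geometric with mean $\mu>1$, let every prompt have length $L$, and put $v=v(L)$. For every $N$, all limit points of $\inf\mathbb E\mathcal H/n$ as $n\to\infty$ lie in*

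$$
\Big[\,v-\frac12-\frac{2v^2}\mu-\frac{\mu+2v}{2N},\ \ v+1+\frac{(2v+1)^2}{2\mu}\,\Big].
$$

**Corollary 4.2 (Gap at the Crossover).** *In Proposition 4.1, take the hardware of Corollary 3.5 with $L=\mu$, $N=2\mu$ and $g=\sqrt{8/\mu}$. As $\mu\to\infty$, the long-run overhead per request is:*

- *$(32\mu)^{1/4}+O(1)$ at the optimum;*
- *at least $\sqrt{2\mu}-O(1)$ for every scheduler that never mixes;*
- *at least $\frac45\sqrt{2\mu}-O(1)$ for MB.*

(Proofs in Appendix D.)

This value of $g$ is asymptotic to the crossover of Zhang et al. At their balanced workload sizes, $L=\mu=512$ and $N=1024$, the optimum lies between $9.5$ and $12.4$. Every exclusive scheduler pays at least $27.2$, and MB pays at least $25.5$. The better mode thus has more than twice the optimal overhead. In total throughput the difference is a few percent at most, since the fixed part of (1) is at least $512$ in these units.

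## 5 Conclusion

Under Assumptions 3.1 and 3.2, with many slots and long outputs, optimal batching reduces to lot sizing at the observed completion rate. This holds for arbitrarily non-stationary workloads, and the resulting scheduler can have much less overhead than either EB or MB.

The results do not cover growing KV-cache constraints, token budgets, latency targets, or atoms in the output law such as those caused by a length cap. Some restriction on atoms is necessary. With identical deterministic outputs, EB(1) has overhead $c$ per request, far below $\sqrt{2c\mu}$.

## Appendix A. Cost Accounting

### A.1 Basic Facts

Let $F_j$ be the step in which request $j$ finishes. The request is *live* at the steps $E_j<t\le F_j$. Its *waste* $w_j=F_j-E_j-O_j\ge0$ counts the live steps in which it does not decode. At most $N$ requests are live at any step, and exactly $N$ are live when $t\le E_n$. Hence

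$$
\mathcal H\ge\sum_jw_j,\qquad NE_n\le\sum_j(O_j+w_j). \tag{5}
$$

The function $\varphi$ is concave and nondecreasing on $[0,\infty)$. It is therefore subadditive, and $\varphi(P)/P$ is nonincreasing. The same holds for each branch of (2), with the value zero at $P=0$. Consequently $v$ is concave and nondecreasing, $v(0)=0$, and

$$
\frac{\varphi(k\ell)}k\le v(\ell)-\frac{\mu k^*(\ell)}{2N}\qquad\text{for } k>0,\ k\ge k^*(\ell). \tag{6}
$$

Put $k_0=\nu N/\mu$. Then $k^*(\ell)\le2k_0$ for $\ell\le\bar L$, and every set $G$ satisfies

$$
\varphi(L(G))\le\nu\max\{|G|,2k_0\}. \tag{7}
$$

### A.2 Arbitrary Schedulers

The *backlog* at step $t$ is the set of live requests whose prefill is incomplete when the step begins. Let $I_t$ be its size.

**Lemma A.1.** *On every sample path, the requests can be partitioned into intervals $G$ such that each $j\in G$ is in the backlog at all steps $E_j<t\le E_{\max G}$, and for every $m\le N$,*

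$$
\mathcal H\ge\sum_t\min\{I_t,m\}+\Big(1-\frac mN\Big)\sum_G\varphi(L(G)).
$$

*Proof.* Consider a mixed step, and put $I=\min\{I_t,m\}\le N-D$. Let $A=N\alpha_{\rm MB}/\alpha_d$, so that $A\ge\max\{N,\varphi(P)\}$. Concavity gives $J(P,D)\ge(D/N)J(P,N)$. The step therefore contributes at least

$$
\frac DN\varphi(P)+\Big(1-\frac DN\Big)A\ \ge\ \Big(1-\frac IN\Big)\varphi(P)+I.
$$

A pure decode step contributes at least $I$, and a pure prefill at least $\varphi(P)$. This gives the stated inequality with $\sum_\iota\varphi(P_\iota)$, summed over iterations $\iota$, in place of the sum over $G$.

Now assign each request at random to one iteration, with probability equal to the fraction of its prompt processed there. The total prompt length assigned to $\iota$ has mean $P_\iota$. By Jensen's inequality, some assignment has total refill cost at most $\sum_\iota\varphi(P_\iota)$.

The classes $G$ of this assignment are intervals, because prompts are processed in order. The iteration of $G$ contains a prompt token of every member of $G$, and it begins after step $E_{\max G}$. This proves the backlog property. ∎

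### A.3 Group Schedulers

**Lemma A.2.** *Suppose a group scheduler never leaves more than $N/2$ released requests unmarked, and has marked every request by the end of step $E_n$. Then $NE_n\le2\sum_j(O_j+1)$ and*

$$
\mathcal H\le\sum_j\mathrm{wait}_j+\sum_G\varphi(L(G))+3n+N\big(2+\max_jO_j\big).
$$

*Here the cheaper mode is used. If one mode is fixed, $\varphi$ is replaced by that branch.*

*Proof.* In a step $t\le E_n$, each of the $N$ live requests is decoding, unmarked, or being prefilled. This gives the first claim. It also gives $\sum_{t\le E_n}(N-D_t)\le\sum_j\mathrm{wait}_j+n$. At most $1+\max_jO_j$ steps follow $E_n$.

Apart from the term $N-D$, a prefill iteration costs at most $\varphi(P)$, because $J$ is monotone. Groups that are prefilled together cost no more, by subadditivity.

The exception is a mixed refill that is forced to be exclusive. It costs at most $\varphi(P)+N$, since $\alpha_p\le\alpha_{\rm MB}$. Every such iteration, except possibly the last, prefills at least $N/2$ requests. The extra cost is thus at most $2n+N$. ∎

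Under Assumption 3.2, $\mathbb E\max_jO_j\le1+\mu\sqrt{bn}=o(n)$.

## Appendix B. Proof of Theorem 3.3: Optimal Overhead

### B.1 Parameters and Crude Bounds

The letter $C$ denotes constants that depend only on $b$. We choose a large $R$, then a small $\delta$, then a large $K$, and finally let $n\to\infty$. A term $o(1)$ can be made arbitrarily small by the last two choices, uniformly in the hardware, the workload and the scheduler.

Below, $\delta$ stands for $m/N$, which lies between the chosen value and twice that value. We take it so small that

$$
\gamma:=7R\delta^{1/4}\le\frac{\rho}{50R^2},\qquad\text{where }\rho:=\frac1{64b^2}. \tag{8}
$$

By (3), $\nu\le\mu\sqrt{2/K}$. Thus $\nu=o(\mu)$ and $k_0=o(m)$. Write $\sigma=sN/\mu$ for a normalized spacing, so that $sk_0=\sigma\nu$.

Groups of size $\lfloor k_0/(1+\sqrt\sigma)\rfloor+1$, together with (7), give

$$
\bar V(s)\le m\big[s+5\nu(1+\sqrt\sigma)\big]. \tag{9}
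$$

Define the *cost* of a block under LS as its total wait plus the refill costs of its groups. We claim that

$$
\operatorname{cost}(B_i)\le Cm\big[1+s_i+\nu(1+\sqrt{\sigma_i}+\sqrt{\sigma_{i+1}})\big]. \tag{10}
$$

Up to abandonment, the wait is at most $2\bar V(s_i)+m$ and the refill cost is at most $\bar V(s_i)$. Any further wait of a later group $G$ is at most $\varphi(L(G))+|G|$.

The last group has refill cost at most $\nu m$. Every other later group has $\varphi(L(G))\le|G|t_G$, where $t_G$ is the wait of its first member. Combining this with (7) gives

$$
\varphi(L(G))\le\nu|G|+\sqrt{2\nu k_0|G|t_G}.
$$

Since $\sum_Gt_G\le ms_{i+1}$, the Cauchy–Schwarz inequality proves (10).

For LS and for EB(1), Lemma A.2 gives

$$
\mathbb E\sum_i\sigma_i=\frac{N\,\mathbb E[E_n]}{m\mu}\le\frac{Cn}m. \tag{11}
$$

So $\mathcal V$ and the expected overhead of LS are both at most $Cn(\nu+1+\mu/N)$. If $\nu<K(1+\mu/N)$, the theorem follows after replacing $K$ by $CK$. From now on we assume

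$$
\nu\ge K(1+\mu/N). \tag{12}
$$

In particular, $k_0\ge K$.

Fix $C_0=C_0(b)$ large enough that $C_0\nu n$ bounds both quantities above. Call a scheduler *lean* if $\mathbb E\sum_jw_j\le C_0\nu n$. LS is lean, and so is EB(1), whose waste is zero. By (5), a scheduler that is not lean already satisfies part (a), and every lean scheduler satisfies (11).

The *density* of a random set of blocks is its expected size divided by $n/m$.

### B.2 Local Regularity

Let $p=\lceil\nu/\sqrt K\rceil$, so that $\mu/N=o(p)$ and $p=o(\nu)$. Call $B_i$ *regular* if $\sigma_i,\sigma_{i+1}\in[1/R,R]$ and there are numbers $U_j$, for $im\le j\le(i+1)m$, with

$$
|E_j-s_ij-U_j|\le p,\qquad\sum_j|U_{j+1}-U_j|\le\gamma\delta\mu. \tag{13}
$$

**Lemma B.1.** *Under a lean scheduler, the irregular blocks have density at most $C/R$.*

*Proof.* **Step 1: A slowly varying completion rate.** Fix $z\in(0,1)$. Define the hazard and its truncation by

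$$
h_j(a)=\frac{\Pr(O_j=a+1)}{\Pr(O_j>a)},\qquad
\tilde h_j(a)=\frac{\Pr(O_j=a+1)}{\max\{\Pr(O_j>a),z\}}.
$$

The numerator is at most $b/\mu$ and has total variation at most $b/\mu$. So $\tilde h_j\le b/(z\mu)$, and $\tilde h_j$ has total variation at most $2b/(z\mu)$. The two hazards differ only at ages where $\Pr(O_j>a)<z$. Hence

$$
\sum_a\Pr(O_j>a)\big(h_j(a)-\tilde h_j(a)\big)\le z.
$$

Let $a_j(t)$ count the tokens that request $j$ emits before step $t$. Put

$$
\lambda_t=\sum_{j\text{ decoded at }t}h_j(a_j(t)),\qquad
\Lambda_t=\sum_{j\text{ live at }t}\tilde h_j(a_j(t)).
$$

Request $j$ is decoded exactly once at each age $a<O_j$. Therefore

$$
\mathbb E\sum_t|\lambda_t-\Lambda_t|\le zn+\frac b{z\mu}\,\mathbb E\sum_jw_j=(z+o(1))n.
$$

Counting each request's entry, ageing and exit, we also have on every path

$$
\Lambda_t\le\frac{bN}{z\mu},\qquad\sum_t|\Lambda_{t+1}-\Lambda_t|\le\frac{4bn}{z\mu}. \tag{14}
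$$

**Step 2: Counts in windows.** Given the past and the scheduler's choice, the number $d_t$ of completions in step $t$ is a sum of independent Bernoulli variables with total mean $\lambda_t$. The martingale differences $d_t-\lambda_t$ thus have total variance at most $\mathbb E\sum_t\lambda_t=n$.

Let window $l$ consist of the steps $lp+1,\dots,(l+1)p$. Let $n_l$ count its completions, and put $e_l=|n_l-\sum_{t\text{ in window }l}\Lambda_t|$. Consider only the windows with $lp<E_n$. Their expected number is at most $Cn\mu/(Np)+1=o(n)$. By Cauchy–Schwarz, the absolute martingale increments over these windows have expected sum $o(n)$. Thus

$$
\mathbb E\sum_le_l\le(z+o(1))n. \tag{15}
$$

**Step 3: Bounds on the spacing.** Discard the $O(1/\delta)$ blocks with $(i-1)m\le N$. By (11), the indices with $\sigma_i>R$ have density at most $C/R$.

Let $Z$ count the indices with $\sigma_i<1/R$. The windows meeting their intervals $[E_{(i-1)m},E_{im}]$ contain at least $mZ$ completions, in at most $Z(\delta\mu/R+3p)$ steps. Take $z=3b/R$. By (14),

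$$
mZ\le\big(\tfrac13+o(1)\big)mZ+\sum_le_l.
$$

By (15), these indices also have density at most $C/R$. Retain only the blocks with $\sigma_i,\sigma_{i+1}\in[1/R,R]$.

**Step 4: Nearly constant counts.** Now take $z=\sqrt\delta$. For a retained block, let $Q_i$ be the set of windows meeting $[E_{(i-1)m},E_{(i+1)m}]$. Then $p|Q_i|\le3R\delta\mu$.

A window belongs to at most four of the sets $Q_i$. If it belonged to five, it would contain the whole interval of the middle one, which is longer than $p$.

Let $\lambda^{(i)}$ be the first value of $\Lambda_t$ in $Q_i$. By (14) and (15),

$$
\mathbb E\sum_i\sum_{l\in Q_i}|n_l-p\lambda^{(i)}|
\le4(z+o(1))n+3R\delta\mu\cdot\frac{16bn}{z\mu}\le CR\sqrt\delta\,n.
$$

By Markov's inequality, outside a set of density $CR\delta^{1/4}\le C/R$ the number $\lambda=\lambda^{(i)}$ satisfies

$$
\sum_{l\in Q_i}|n_l-p\lambda|\le\delta^{1/4}m. \tag{16}
$$

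**Step 5: Interpolation.** Suppose (16) holds for some $\lambda$. The windows in $Q_i$ contain at least $2m$ completions. Hence $p\lambda|Q_i|\ge m$, and so $1/\lambda\le3R\mu/N$.

If release $j$ is the $r$-th completion in window $l$, put $\tilde E_j=lp+rp/n_l$. Then $|\tilde E_j-E_j|\le p$. An increment of $\tilde E$ equals $p/n_l$ for the window in which it ends, plus $p$ for each empty window it skips. Over $(i-1)m\le j<(i+1)m$ we therefore have

$$
\sum_j\Big|\tilde E_{j+1}-\tilde E_j-\frac1\lambda\Big|
\le\sum_{l\in Q_i}\Big|p-\frac{n_l}\lambda\Big|\le3R\delta^{1/4}\cdot\delta\mu.
$$

Summing the increments over the first half of this range gives

$$
m\,|s_i-1/\lambda|\le3R\delta^{1/4}\cdot\delta\mu+2p. \tag{17}
$$

So $U_j=\tilde E_j-s_ij$ satisfies (13) on the second half. ∎

### B.3 Rigidity

Run a lean scheduler and EB(1) on the same output lengths. A superscript $0$ refers to EB(1).

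**Lemma B.2.** *The blocks that are regular in both schedules and satisfy $|\sigma_i-\sigma_i^0|>\eta:=R^{-2}$ have density $o(1)$.*

*Proof.* Call these blocks *discordant*.

**Step 1: Pairs with overlapping laws.** We claim that every block contains at least $\rho m$ disjoint pairs $j<j'$ with

$$
j'-j\ge\rho m,\qquad\int f_jf_{j'}\ge\rho.
$$

The average $\bar f$ of the block's densities has mass at least $3/4$ on $[0,2\sqrt b]$. So $\int\bar f^2\ge1/(4b)$. Each $\int f_jf_{j'}$ is at most $b$. Hence at least $8\rho m^2$ ordered pairs have $\int f_jf_{j'}\ge1/(8b)\ge\rho$.

At most $3\rho m^2$ ordered pairs have $|j-j'|<\rho m$. A maximal matching of size $M$ among the remaining pairs meets all of them. Thus $4Mm\ge5\rho m^2$, which proves the claim. Fix such a matching in each block.

**Step 2: Discordance reverses many pairs.** Until step $E_{im}$ ends, no request of $B_i$ has started. So $(X_j)_{j\in B_i}$ is independent of $(\sigma_i,\sigma_i^0)$. Condition on values of these spacings in $[1/R,R]$, and let $\bar\sigma$ be their average.

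For a matched pair, put $y=(j'-j)/N\in[\rho\delta,\delta]$. Call the pair a *hit* if

$$
|X_j-X_{j'}-\bar\sigma y|\le\eta y/8.
$$

For $|u|\le2R\delta$, the density of $X_j-X_{j'}$ at $u$ is

$$
\int f_j(x+u)f_{j'}(x)\,dx\ge\rho-b^2|u|\ge\rho/2.
$$

So the pairs are hits independently, each with probability at least $\rho^2\eta\delta/8$. Put

$$
M_0=\rho^3\eta\delta m/32,\qquad\xi=\rho\eta\delta/8.
$$

After discarding discordant blocks of density $o(1)$, we may assume the following.

1. At least $2M_0$ pairs are hits.
2. At most $m/2$ requests in the block have $X_j\le R\delta$.
3. The waste of the block satisfies $w(B_i):=\sum_{j\in B_i}w_j\le\xi\mu M_0$.

The first two follow from Chebyshev's inequality, using $bR\delta\le1/4$ for the second. The third follows from leanness and $\nu=o(\mu)$.

At least $M_0$ hits then have $w_j,w_{j'}\le\xi\mu$. By (8), $\gamma\delta+(2p+1)/\mu\le\xi\le\eta y/8$. For each such hit, (13) and $F_j=E_j+O_j+w_j$ give

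$$
\Big|\frac{F_j-F_{j'}}\mu-(\bar\sigma-\sigma_i)y\Big|\le\frac{3\eta y}8,\qquad
\Big|\frac{F^0_j-F^0_{j'}}\mu-(\bar\sigma-\sigma_i^0)y\Big|\le\frac{3\eta y}8.
$$

The numbers $\bar\sigma-\sigma_i$ and $\bar\sigma-\sigma_i^0$ have opposite signs and exceed $\eta/2$ in absolute value. So these $M_0$ pairs are *reversed*: they finish in opposite orders in the two schedules, at least $\xi\mu$ steps apart in each.

**Step 3: A sorting inequality.** Consider the multiset consisting of $N$ zeros and $F_1,\dots,F_{im}$. Its $im$ smallest elements are $E_1,\dots,E_{im}$, because $F_j>E_{im}$ for $j>im$. Let $x^{(i)}$ list its other $N$ elements in increasing order. Sorting $x^{(i)}$ together with $(F_j)_{j\in B_i}$ then produces $(E_j)_{j\in B_i}$ followed by $x^{(i+1)}$.

Put $u^{(i)}=(x^{(i)}-x^{0,(i)})/\mu$. Let $\psi(t)=t^2/2$ for $|t|\le1$, and $\psi(t)=|t|-1/2$ otherwise. This function is even, convex and 1-Lipschitz. For $d\in\mathbb R$, define

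$$
\Psi(u,d)=\sum_{l=1}^N\psi(u_l-d).
$$

Match the two multisets of size $N+m$ by pairing $x^{(i)}_l$ with $x^{0,(i)}_l$, and $F_j$ with $F_j^0$. Give a pair $(t,t^0)$ the cost $\psi((t-t^0)/\mu-d)$.

Suppose two pairs are oppositely ordered, with rescaled times $t_1<t_2$ in one schedule and $t_1^0<t_2^0$ in the other. Uncrossing them lowers the cost by

$$
\int_{t_1}^{t_2}\!\!\int_{t_1^0}^{t_2^0}\psi''(t-t^0-d)\,dt^0\,dt\ \ge0. \tag{18}
$$

The sorted matching is therefore the cheapest. Let $S_i(d)\ge0$ be the saving from uncrossing the $M_0$ reversed pairs of a remaining discordant block. Put $S_i=0$ for all other blocks. Then

$$
\Psi(u^{(i+1)},d)+\sum_{j\in B_i}\psi\Big(\frac{E_j-E_j^0}\mu-d\Big)
\le\Psi(u^{(i)},d)+\sum_{j\in B_i}\psi\Big(\frac{F_j-F_j^0}\mu-d\Big)-S_i(d).
$$

Since $F_j-F_j^0=E_j-E_j^0+w_j$, we obtain, for every block and every $d$,

$$
\Psi(u^{(i+1)},d)\le\Psi(u^{(i)},d)+w(B_i)/\mu-S_i(d). \tag{19}
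$$

**Step 4: A shift-invariant potential.** The two schedules drift apart, so no fixed $d$ is useful for long. Define instead

$$
\Phi_i=\sum_{l,l'}\psi\big(u_l^{(i)}-u_{l'}^{(i)}\big).
$$

Sum (19) over the values $d=u_l^{(i+1)}$, and again over the values $d=u_l^{(i)}$. Add the two results. The cross terms cancel because $\psi$ is even, leaving

$$
\Phi_{i+1}\le\Phi_i+\frac{2N}\mu w(B_i)-\sum_lS_i\big(u_l^{(i)}\big). \tag{20}
$$

Consider a remaining discordant block. If $j\in B_i$ and $F_j\le E_{(i+1)m}$, then $X_j\le R\delta$. By property 2, at least $m/2$ of the block's releases therefore come from $x^{(i)}$. Hence $x_l^{(i)}\in[E_{im},E_{(i+1)m}]$ for $l\le m/2$. The same holds for EB(1).

Both of these intervals have length at most $R\delta\mu$. For $l\le m/2$ and any member $j$ of a reversed pair, it follows that

$$
\big|(F_j-F_j^0)/\mu-u_l^{(i)}\big|\le2R\delta+\xi\le1.
$$

For $d=u_l^{(i)}$, the argument of $\psi''$ in (18) ranges between two such differences, so the integrand equals one. Thus $S_i(u_l^{(i)})\ge M_0\xi^2$.

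Now sum (20), using $\Phi_0=0$ and $\Phi_i\ge0$. The expected number of remaining discordant blocks is at most

$$
\frac{2NC_0\nu n}{\mu\lfloor m/2\rfloor M_0\xi^2}=o(n/m),
$$

because $\nu=o(\mu)$. ∎

### B.4 Cost of a Regular Block

Suppose $\sigma\ge1/R$, so that $s\ge\nu/(Rk_0)$. Cutting an interval of size $k\ge2$ into two nearly equal halves lowers the quadratic term of (4) by at least $sk^2/5$. For $k\ge2k_0$, each half has refill cost at most $\nu k$, by (7). This has two consequences.

- **(P1)** Every group of an optimal partition has size at most $5Rk_0$.
- **(P2)** If $k\ge10Rk_0$, the two halves together cost at most $sk^2/2$, including both refills.

By (P1), for $\sigma,\sigma'\ge1/R$,

$$
|V_B(s)-V_B(s')|\le3R\,|\sigma-\sigma'|\,\nu m. \tag{21}
$$

Let $W(G)=\sum_{j\in G}(E_{\max G}-E_j)$. Take disjoint intervals $G$ in a regular block $B_i$, each of size at most $22Rk_0$. By (13) and (8),

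$$
\sum_G\Big|W(G)-\frac{s_i}2|G|^2\Big|
\le m\Big(2p+\frac{s_i}2\Big)+22Rk_0\gamma\delta\mu
=(22R\gamma+o(1))\nu m\le\frac{\nu m}R. \tag{22}
$$

### B.5 Completing the Proof

Call a block *good* if it is regular in both schedules and $|\sigma_i-\sigma_i^0|\le R^{-2}$. By Lemmas B.1 and B.2, the other blocks have density at most $C/R$. By (9)–(12) and Cauchy–Schwarz, they contribute at most $C\nu n/\sqrt R$ to $\mathcal V$ and to the expected cost of LS. On a good block, (21) gives

$$
|V_{B_i}(s_i)-V_{B_i}(s_i^0)|\le3\nu m/R.
$$

**Upper bound.** On a good block, (3) implies $\bar V(s_i)\ge\min\{1,\sigma_i\}\nu m\ge\nu m/R$. While the plan is followed, the accumulated wait is at most $\sum_GW(G)$, summed over the planned groups. By (P1) and (22), this is at most $2\bar V(s_i)$.

The plan is therefore never abandoned, and the block costs at most $V_{B_i}(s_i)+\nu m/R$. Lemma A.2 gives

$$
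\mathbb E\mathcal H\le\mathcal V+C\nu n/\sqrt R.
$$

**Lower bound.** Take a lean scheduler and the partition of Lemma A.1. Cut it at block boundaries into *pieces*. At any step $t$, the requests $j$ with $E_j<t\le E_{\max(\text{piece of }j)}$ are all in the backlog, and they lie in a single block. Hence

$$
\sum_t\min\{I_t,m\}\ge\sum_{\text{pieces }G}W(G).
$$

Assign the refill cost of each original interval to its final piece. Every piece then has its refill cost paid, except possibly the last piece of each block.

In a good block, put $k_1=\lceil10Rk_0\rceil$ and modify the pieces as follows.

1. Cut every piece of size at least $k_1$ into intervals with sizes in $[k_1,2k_1)$. This does not increase the sum of the $W$ terms.
2. Replace each $W(G)$ by $s_i|G|^2/2$. By (22), this adds at most $\nu m/R$.
3. Halve the intervals from the first operation and pay their refill costs. By (P2), this adds nothing.
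4. If the last piece has size less than $k_1$, pay its refill cost. This adds at most $\nu k_1=o(\nu m)$.

The result is the full cost of a partition in (4). So the block was charged at least $V_{B_i}(s_i)-2\nu m/R$. Summing over the good blocks gives

$$
\mathbb E\mathcal H\ge(1-\delta)\big(\mathcal V-C\nu n/\sqrt R\big).
$$

Since $\mathcal V\le C_0\nu n$ and $\delta\le1/R$, a sufficiently large $R$ proves both parts of Theorem 3.3. ∎

**Size of the benchmark.** Under (12), Step 3 of Lemma B.1 shows that $\sigma_i^0\ge1/C$ on a set of blocks of density at least $1/2$. Hence

$$
\mathcal V\ge\frac nC\,v\big(\min_jL_j\big)\ge\frac{n\nu\min_jL_j}{C\bar L}.
$$

This justifies the remark after Theorem 3.3.

## Appendix C. Proof of Theorem 3.4: Stationary Outputs

Consider first the threshold scheduler in part (a), whose threshold satisfies $k\le2k_0+1$. Its total wait is at most $kE_n$. By Jensen's inequality, its expected refill cost is at most $\lceil n/k\rceil\varphi(k\mu_L)$. By Lemma A.2 and (6), its expected overhead is at most $Cn(\nu+1+\mu/N)$.

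As in Appendix B.1, we may therefore assume (12). After enlarging $C_0$, this scheduler is lean.

### C.1 The Reference Spacing

Under EB(1), the slots are independent renewal processes up to step $E_n$. Extend these processes indefinitely. They are aperiodic, since a periodic output law would have a probability mass function of total variation at least $1>b/\mu$. By the renewal theorem, $\mathbb En_l\to Np/\mathbb EO_1$ as $l\to\infty$.

After a renewal in a window, another one follows in the same window with probability at most $bp/\mu\le1/2$. So $\operatorname{Var}n_l\le C\,\mathbb En_l$. Since $Np/\mu\ge\sqrt K$ and $\mu\le\mathbb EO_1\le\mu+1$,

$$
\mathbb E|n_l-pN/\mu|=o(pN/\mu)\qquad\text{for all large }l.
$$

Also, $E_n\le2n\mu/N$ with probability tending to one. Hence (16) holds with $\lambda=N/\mu$ for all retained blocks outside a set of density $o(1)$. For these blocks, (17) gives $|\sigma_i^0-1|\le\gamma\le R^{-2}$.

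Add this condition to the definition of a good block. By (21) and (9), the proof in Appendix B.5 then applies with $V_{B_i}(\mu/N)$ in place of $V_{B_i}(s_i^0)$.

### C.2 Part (a)

**Lower bound.** Let $q=\lceil k_0^{1/4}\rceil$. Take an optimal partition of a block at spacing $\mu/N$. Merge consecutive groups greedily until each has at least $q^2$ members, and drop the remainder, which has fewer than $q^2$.

A merged group of size $k'$ contains an original group of size greater than $k'-q^2$. Merging therefore adds at most $(\mu/N)q^2m=o(\nu m)$ to the cost.

By (3) and the concavity and monotonicity of $v$, a merged group $G$ costs at least

$$
|G|\,v\Big(\frac{L(G)}{|G|}\Big)\ge v(\mu_L)\Big(|G|-\frac{\big|L(G)-|G|\mu_L\big|}{\mu_L}\Big).
$$

Divide the block into fixed cells of $q$ requests. Each merged group consists of whole cells and at most $2q$ other requests. Thus

$$
\mathbb E\sum_G\big|L(G)-|G|\mu_L\big|\le\frac mq\,\bar L\sqrt q+\frac m{q^2}\,2q\bar L=o(m\mu_L).
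$$

So $\mathbb EV_B(\mu/N)\ge m\,v(\mu_L)-o(\nu m)$. Apply Appendix C.1 conditionally on the prompts, and then average.

**Upper bound.** For the threshold scheduler, good blocks have $|\sigma_i-1|\le2R^{-2}$. By (22), the groups lying inside good blocks have total wait at most $n(\mu k/(2N)+C\nu/R)$.

Any other group has total wait at most $k$ times its duration $E_{\max G}-E_{\min G}$. We bound these durations in two parts.

- By (5), $\mathbb E\sum_i\sigma_i\le(1+o(1))n/m$. By (13), the good blocks account for at least $(1-C/R)n/m$ of this normalized duration. So the other blocks last at most $Cn\mu/(NR)$ steps in expectation.
- Within a good block, the at most two groups that cross its boundary last at most $2(s_ik+2p+\gamma\delta\mu)\le C\delta\mu/R$ steps.

Since $k\le3k_0$, the other groups add at most $C\nu n/R$ to the expected wait. Finally, (6) gives

$$
\frac{\mu k}{2N}+\frac{\varphi(k\mu_L)}k\le v(\mu_L)+\frac\mu{2N}.
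$$

Lemma A.2 completes part (a).

### C.3 Part (b)

Number the requests in the order in which they start. Their outputs are still i.i.d. Lemmas B.1 and B.2 do not use the individual prompts, and the cost bounds hold on every path. So the lower bound of Appendix C.1 holds with the realized order of prompts. By concavity, a group costs at least

$$
|G|\,v(L(G)/|G|)\ge\sum_{j\in G}v(L_j).
$$

For the upper bound, sort the prompts by length and run LS. All but at most $\bar L$ blocks have a single prompt length $\ell$. In such a block, groups of size $\lfloor k^*(\ell)\rfloor+1$ give $V_B(\mu/N)\le m\,v(\ell)+o(\nu m)$. ∎

### C.4 Proof of Corollary 3.5

Here $\varphi(P)=N\min\{1,gP/(P+N)\}$. With $\tau=k\mu/N$, the objective in (3) is

$$
\frac\tau2+\min\Big\{\frac\mu\tau,\ \frac{g\mu}{\tau+\mu/\mu_L}\Big\}.
$$

The exclusive branch is least at $\tau=\sqrt{2\mu}$. The mixed branch is least at $\tau=\max\{0,\sqrt{2g\mu}-\mu/\mu_L\}$. Comparing the two values gives the table. The upper bound of Appendix C.2 applies to the minimizing branch with its mode fixed, since (6) holds for that branch. ∎

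## Appendix D. Proof of Proposition 4.1: Finite Systems

### D.1 Lower Bound

The bound is trivial unless $0<2v\le\mu$. Apply Lemma A.1 with $m=\lceil2vN/\mu\rceil\le N$. Let $Z$ count the pairs $j<j'$ that lie in a common interval and satisfy $j'-j\le m$.

If $E_j<E_{j'}=t$, then $j$ is in the backlog at step $t$. Therefore

$$
Z\le N^2+\sum_t\Big[\min\{I_t,m\}\,d_t+\binom{d_t}2\Big].
$$

The backlog $I_t$ is known before step $t$, and $d_t$ is conditionally $\mathrm{Bin}(D_t,1/\mu)$. Hence

$$
\mathbb EZ\le N^2+\frac N\mu\Big(\mathbb E\sum_t\min\{I_t,m\}+\frac n2\Big).
$$

An interval of size $k\le m+1$ contains $k(k-1)/2$ counted pairs. A longer one contains at least $km/2$. In either case, $\mu/N$ times its pair count, plus $\varphi(kL)$, is at least $k(v-\mu/(2N))$. Thus

$$
\frac{\mathbb E\mathcal H}n\ge\Big(1-\frac mN\Big)\Big(v-\frac\mu{2N}\Big)-\frac12-\frac{N\mu}n.
$$

The bound follows from $m/N\le2v/\mu+1/N$.

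### D.2 Upper Bound

Put $\tau=\lfloor k^*(L)\mu/N\rfloor+1\le2v+1$ and $k=N\tau/\mu$. By (6), $\tau/2+\varphi(kL)/k\le v+1/2$.

Refill all free slots once every $\tau$ steps, in the mode that is cheaper at $P=kL$. Count and charge a scheduled step even when it has nothing to decode. This only overstates the cost.

The slots are then independent renewal processes. A request occupies at most $\lfloor O/\tau\rfloor+1$ periods. Its mean number of periods $H$ therefore satisfies

$$
H\le1+\frac\mu{\sum_{i=0}^{\tau-1}(1-1/\mu)^{-i}}\le1+\frac{\mu/\tau}{1+(\tau-1)/(2\mu)}.
$$

The waste per request is $\tau H-\mu\le(\tau+1)/2+\tau^2/(4\mu)$. The mean refill size is $N/H\ge k/(1+\tau/\mu)$. By concavity of the chosen branch, the refill cost per request is at most $(1+\tau/\mu)\varphi(kL)/k$. The long-run overhead per request is thus at most

$$
\Big(1+\frac\tau\mu\Big)\Big(v+\frac12\Big)+\frac12\le v+1+\frac{(2v+1)^2}{2\mu}.\qquad∎
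$$

### D.3 Proof of Corollary 4.2

For large $\mu$, Appendix C.4 gives $v=\sqrt{2g\mu}-1/2=(32\mu)^{1/4}-1/2$. Proposition 4.1 then determines the optimum up to $O(1)$.

A scheduler that never mixes is unaffected if $\alpha_{\rm MB}$ is raised to $2\alpha$. For that hardware $v=\sqrt{2\mu}$, so Proposition 4.1 gives the second claim.

Under MB, each slot independently repeats one prefill iteration followed by $O$ decode iterations. In the long run, the number $d$ of prompts in an iteration is $\mathrm{Bin}(N,1/(\mu+1))$. The interference per prefilled request is

$$
\frac{gL(N-d)}{dL+N-d},
$$

which is convex and decreasing in $d$. Averaged over requests, $d$ has mean $1+(N-1)/(\mu+1)\le3$. By Jensen's inequality, the overhead per request is at least

$$
g\mu\,\frac{2\mu-3}{5\mu-3}=\frac45\sqrt{2\mu}-o(1).\qquad∎
$$
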